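\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1:} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{\textbf{The consistent rules for sharing revenues in a hierarchy with needs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study revenue sharing in linear hierarchies whose members have needs. Individual revenues may be negative, but their sum covers the aggregate need, and rules depend on ranks rather than names. We characterize all the continuous rules that cover each need and are consistent when an agent of any rank leaves. Each of them is given by a ladder of pay scales. On a scale, awards depend only on needs. Between two consecutive scales, revenue moves up the hierarchy according to a retention function. The family unifies Young's parametric rules and the geometric rules, truncated so as to cover needs. No linearity, monotonicity, independence or equal treatment is assumed. If the hierarchy can be any tree, the corresponding axioms force awards to depend on revenues only through their sum.
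\end{abstract}

\section{Introduction}

Organizations lose members at every level. When someone leaves with his pay and a colleague takes over his account, the others should have no reason to reopen the division of the proceeds. This is the principle of consistency. In this paper, we ask which ways of sharing the revenues of a hierarchy comply with it.

Hougaard et al. (2017) initiated the axiomatic study of this setting. They obtained the \textit{geometric rules}, under which each agent keeps a fixed fraction of what reaches him and sends the rest to his superior. Arribillaga et al. (2026) add individual needs to the model and characterize need-adjusted geometric and serial rules. They also find that, once an agent's need may exceed his revenue, covering all needs and ignoring the data of the top agent are compatible only if the top agent gets the whole surplus. They close by asking about other consistency axioms, and about the full set of rules that remains when fewer axioms are imposed. In both papers consistency concerns only the lowest-ranked agent, and the recursive form of the rules rests on further axioms saying that superiors do not affect the pay of their subordinates.

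We let an agent of any rank leave, and we add only continuity and the requirement that needs be covered. As an heir may inherit a debt, we allow individual revenues to be negative, provided the aggregate revenue covers the aggregate need. We keep the usual assumption that order-preserving renamings of the agents are irrelevant. Our main result (Theorem \ref{main}) is that, on linear hierarchies, the three axioms characterize what we call \textit{band rules}. A band rule has a totally ordered family of pay scales, each of which assigns an award to each level of need. If one scale exhausts the revenue, it is applied, and ranks play no role. Otherwise the revenue falls in a band between two consecutive scales. Then the agents, starting from the bottom, retain an amount that depends on what reaches them, subject to keeping everybody within the band. The representation is unique after a simple normalization.

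Thus, the upward flow of revenue need not be postulated: under the three axioms, it is the only channel through which individual revenues can matter. We draw three consequences. First, if the rule is also linear on two-agent problems in which revenues cover needs individually, then on all problems with that property it is a geometric rule, equal division of the surplus, or absolute priority to the bottom agent (Theorem \ref{geo}). Second, we extend Young's (1987) theorem on continuous and consistent claims rules, with symmetry weakened to invariance under order-preserving renamings (Theorem \ref{claims}). Third, on the domain of all tree hierarchies, the axioms leave no room for rewarding individual revenues (Theorem \ref{trees}).

Three earlier results are closest to ours, and each describes a part of the family. The parametric rules of Young (1987), extended to general characteristics by Kaminski (2006), correspond to ladders without bands. They are derived from symmetry, which excludes any role for rank. Dietzenbacher and Kondratev (2023) divide a prize fund among ranked competitors with no other characteristics, and obtain their \textit{interval rules} from consistency, order preservation and monotonicity in the fund. These are the band rules with constant scales in which higher ranks are served first, and the idea of alternating equal division with intervals of priority is already there. Finally, Mart\'{\i}nez and Moreno-Ternero (2026a,b) obtain geometric rules with nonlinear retention functions for river problems, assuming that upstream awards ignore downstream data. These correspond to a single band. Algaba et al. (2026) use a similar independence axiom for infinite streams.

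Characterizations of asymmetric consistent claims rules rely on composition axioms (Moulin, 2000; Schlegel, 2026) or assume resource monotonicity (Stovall, 2014), which cannot be dropped from Stovall's theorem (Lev\'{\i}nsk\'{y} and Zelen\'{y}, 2020). Here monotonicity is a conclusion. Proving it is the main difficulty. Young's argument adds clones of an agent, but clones of different ranks need not be treated alike. Moreover, the amount that reaches an agent depends on the awards below him, so it is not part of the data.

Section 2 sets up the model. Section 3 contains the characterization and its implications for geometric rules. Section 4 deals with claims problems, trees, and the role of each axiom.

\section{The model}

A \textbf{linear hierarchy} is a nonempty finite set $M$ of natural numbers, where a larger number means a higher rank. Agent $i$ has a \textbf{revenue} $r_i\in\R$ and a \textbf{need} $z_i\in\R_+$. A \textbf{problem} is a triple $(M,r,z)$ whose \textbf{surplus} $E=\sum_{i\in M}(r_i-z_i)$ is nonnegative. Let $\mathcal{D}$ be the set of problems. Arribillaga et al. (2026) work with the subdomains $\mathcal{Z}$, where $r\ge z$, and $\mathcal{Z}^\star$, where $r\ge0$.

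A \textbf{rule} $\phi$ assigns to each problem a vector in $\R^M$ whose sum is $\sum_i r_i$. Throughout, rules are \textbf{anonymous}, meaning invariant under order-preserving renamings of the agents. So we may write $M=\{1,\dots,m\}$. We call $y_i=\phi_i(M,r,z)-z_i$ the \textbf{net award} of agent $i$. Net awards add up to $E$.

Our first axiom comes from Arribillaga et al. (2026), and the second is standard.

\bigskip\noindent\textbf{Needs Lower Bound}: For each $(M,r,z)\in\mathcal{D}$, $\phi(M,r,z)\ge z$.

\bigskip\noindent\textbf{Continuity}: For each $M$, $\phi(M,r,z)$ is continuous in $(r,z)$.

\bigskip
For the third axiom, the \textbf{heir} of an agent is his immediate superior or, if he has none, his immediate subordinate. An agent who leaves takes his award, and his heir receives the balance of his account. Nobody's award should change. Formally,

\bigskip\noindent\textbf{Consistency}: Let $(M,r,z)\in\mathcal{D}$ with $|M|\ge2$, let $x=\phi(M,r,z)$, and let $k\in M$. Obtain $r'$ from $r_{-k}$ by adding $r_k-x_k$ to the revenue of the heir of $k$. If $(M\setminus\{k\},r',z_{-k})\in\mathcal{D}$, then $\phi(M\setminus\{k\},r',z_{-k})=x_{-k}$.

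\bigskip
The case $k=1$ is the \textit{lowest rank consistency} of the earlier papers. Under needs lower bound, the reduced problem always belongs to $\mathcal{D}$. It may fail to belong to $\mathcal{Z}^\star$. For instance, with null needs and $r=(8,0,0)$, the geometric rule with fraction $\frac12$ selects $(4,2,2)$, and the departure of agent 2 leaves his heir with revenue $-2$. This is why we work on $\mathcal{D}$.\footnote{Every profile $r-z$ with a nonnegative sum already occurs in $\mathcal{Z}^\star$. So a rule on $\mathcal{Z}^\star$ whose net awards depend only on $r-z$ has exactly one extension to $\mathcal{D}$ with that property.}

Given a problem and a vector $y$ of net awards, the \textbf{disposable surplus} of agent $i$ is
\[
c_i=\sum_{j\le i}(r_j-z_j)-\sum_{j<i}y_j .
\]
It is what $i$ holds after those below him are paid and his own need is met. The need-adjusted geometric rule with parameter $\lambda\in[0,1]$ is defined on $\mathcal{Z}$ by $y_i=\lambda c_i$ for each $i<m$. We call $t_i=(z_i,c_i)\in\R_+\times\R$ the \textbf{type} of $i$. We shall often use the following fact.

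\bigskip\noindent\textbf{Types are preserved.} \textit{When an agent $k$ leaves and the others keep their awards, every remaining agent, except possibly the one now at the top, keeps his type.} Indeed, for $i>k$ both sums in $c_i$ fall by $y_k$. For $i<k$ neither changes, unless $i$ is the heir, in which case $i$ is now at the top.

\section{The main results}

\subsection{Band rules}

We give $[0,\infty]$ its usual compact topology. A \textbf{scale} is a continuous function $w:\R_+\to[0,\infty]$, where $w(z)$ is read as the net award of an agent with need $z$. A \textbf{ladder} is a set $\W$ of scales that is totally ordered by the pointwise order, contains the constants $0$ and $\infty$, and contains the pointwise supremum and infimum of each of its nonempty subsets. A \textbf{band} is a pair $(a,b)$ of distinct scales of $\W$, with $a\le b$ and no other scale of $\W$ between them. A \textbf{target} for that band is a continuous function $h:\R_+\times\R\to[0,\infty]$ such that
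\[
a(z)\le h(z,c)\le b(z)\quad\text{for each }(z,c).
\]
A \textbf{pay structure} is a ladder together with one target for each of its bands. It is \textbf{reduced} if each target that does not depend on $c$ coincides with one of the two scales of its band.

\bigskip\noindent\textbf{Band rule} of a pay structure: For each problem, net awards are as follows.
\begin{itemize}
\item If $\sum_i w(z_i)=E$ for some $w\in\W$, then $y_i=w(z_i)$ for each $i$.
\item Otherwise, take the band $(a,b)$ with $\sum_i a(z_i)<E<\sum_i b(z_i)$, and its target $h$. For $i=1,\dots,m$ in turn, let $E_i=E-\sum_{j<i}y_j$ and
\begin{equation}\label{rec}
y_i=\operatorname{median}\Big\{E_i-\sum_{j>i}b(z_j),\ \ h(z_i,c_i),\ \ E_i-\sum_{j>i}a(z_j)\Big\}.
\end{equation}
\end{itemize}
The band in the second case exists and is unique: $a$ is the supremum of the scales with $\sum_i w(z_i)\le E$, and $b$ is the infimum of those with $\sum_i w(z_i)\ge E$. The recursion makes sense because $c_i$ involves only $y_1,\dots,y_{i-1}$.

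\bigskip\noindent\textbf{Example 1:} The ladder of all constants in $[0,\infty]$ has no band, and yields equal division of the surplus. The ladder $\{0,\infty\}$ has one band, and yields
\begin{equation}\label{single}
y_i=\min\{h(z_i,c_i),E_i\}\ \text{ for } i<m,\qquad y_m=E_m .
\end{equation}
With $h(z,c)=\lambda\max\{c,0\}$, this extends the need-adjusted geometric rule to $\mathcal{D}$ while covering all needs.

\bigskip\noindent\textbf{Example 2:} Take the ladder of constants in $[0,2]\cup[8,\infty]$ and the target $h(z,c)=\operatorname{median}\{2,c/2,8\}$. Let $r=(21,1,10,10)$ and $z=(1,1,5,5)$, so that $E=30$. Agent 1 holds $20$ and retains $8$. Agent 2 holds $12$ and retains $6$. Agent 3 holds $11$ and has target $5.5$, but receives $8$ because agent 4 cannot receive more than $8$. Hence $y=(8,6,8,8)$.

\bigskip
These rules exhaust the possibilities.

\begin{theorem}\label{main}
A rule on $\mathcal{D}$ satisfies needs lower bound, continuity and consistency if and only if it is a band rule. Each such rule is the band rule of exactly one reduced pay structure.
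\end{theorem}

The proof takes up the next three subsections. Two vectors are \textit{comparable} if one is coordinatewise at least as large as the other. The \textit{total} of a vector is the sum of its coordinates.

\subsection{Band rules satisfy the axioms}

Fix a pay structure. For a band $(a,b)$ with target $h$, a type $t=(z,c)$ and a need $z'$, the \textbf{staircase} $\Gamma(t,z')$ is the set of points $(u,v)\in[a(z),b(z)]\times[a(z'),b(z')]$ such that
\[
u<h(t)\ \Rightarrow\ v=a(z'),\qquad u>h(t)\ \Rightarrow\ v=b(z').
\]
Any two of its points are comparable. Given a problem, call $y\in\R^M_+$ with total $E$ \textbf{admissible} if either $y=(w(z_i))_i$ for some $w\in\W$, or there is a band such that $a(z_i)\le y_i\le b(z_i)$ for all $i$ and $(y_i,y_j)\in\Gamma(t_i,z_j)$ for all $i<j$. Here types are computed from $y$.

\begin{lemma}\label{adm}
The vector defined by the band rule is the only admissible vector.
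\end{lemma}

\begin{proof}
Suppose $\sum_i w(z_i)=E$ for some $w\in\W$. Each scale and each band lies weakly above or weakly below $w$. So an admissible vector is comparable with $(w(z_i))_i$ and, having the same total, equals it.

Otherwise, an admissible vector must use the band in the definition of the rule. Let $I_i$ be the interval between the first and third entries of (\ref{rec}). As $E_i-y_i=\sum_{j>i}y_j$, admissibility gives $y_i\in I_i$. It also makes $y_i$ the right end of $I_i$ if $y_i<h(t_i)$, and the left end if $y_i>h(t_i)$. This is (\ref{rec}).

Conversely, let $y$ be given by (\ref{rec}). Suppose $\sum_{j\ge i}a(z_j)\le E_i\le\sum_{j\ge i}b(z_j)$, as is the case for $i=1$. Then $I_i$ meets $[a(z_i),b(z_i)]$, which contains $h(t_i)$. So $y_i$ lies in both intervals, and the inequalities hold for $i+1$. In the end $y_m=E_m$, so the total is $E$. If $y_i<h(t_i)$, then $E_{i+1}=\sum_{j>i}a(z_j)$, whence $y_j=a(z_j)$ for all $j>i$. The case $y_i>h(t_i)$ is symmetric.
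\end{proof}

\begin{proof}[Proof of the ``if'' part of Theorem \ref{main}]
\textit{Needs lower bound} is clear. As types are preserved, an admissible vector remains admissible when an agent leaves. So Lemma \ref{adm} gives \textit{consistency}.

For \textit{continuity}, take a convergent sequence of problems on $M$. The net awards $y^n$ are bounded, so it suffices to show that if $y^n\to y$, then $y$ is admissible for the limit problem. Let $(a^n,b^n)$ be a band, or a pair $(w,w)$, that witnesses the admissibility of $y^n$. If one witness occurs infinitely often, its conditions pass to the limit, because scales and targets are continuous. Otherwise, along a subsequence, either $b^n\le a^{n+1}$ for all $n$, or $b^{n+1}\le a^n$ for all $n$. Then $a^n$ and $b^n$ converge monotonically to the same $w\in\W$. By Dini's theorem (identifying $[0,\infty]$ with $[0,1]$), the convergence is uniform on compact sets. Hence $y_i=w(z_i)$ for each $i$.
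\end{proof}

\subsection{The axioms imply monotonicity}

In this subsection and the next, $\phi$ satisfies the three axioms. For a type $t=(z,c)$, a need $z'$ and $e\ge0$, consider the two-agent problem with needs $(z,z')$ and revenues $(z+c,\,z'+e-c)$. Let $p(t,z',e)\in\R^2_+$ be its vector of net awards. The function $p$ is continuous, and $p_1+p_2=e$. Thus the curve
\[
P(t,z')=\{p(t,z',e):e\ge0\}
\]
has exactly one point with each total. In any problem, let all agents other than $i$ and $j$ leave, one at a time. By \textit{consistency} and the preservation of types,
\begin{equation}\label{pair}
(y_i,y_j)\in P(t_i,z_j)\quad\text{for all } i<j .
\end{equation}

Types are endogenous, but we can prescribe them. Given a list of types $(t_1,\dots,t_m)$, call $y$ \textbf{realizable} if it is the vector of net awards of a problem in which each $i<m$ has type $t_i$ and agent $m$ has need $z_m$. We use the following theorem of Browder (1960). \textit{If $X$ is a nonempty compact convex subset of a Euclidean space, $I$ is a compact interval, and $f:I\times X\to X$ is continuous, then $\{(s,x):f(s,x)=x\}$ has a connected subset that projects onto $I$.}

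\begin{lemma}\label{browder}
For each list of types and each $\bar E\ge0$, there is a connected set of realizable vectors, all with total at most $\bar E$, that contains $0$ and a vector with total $\bar E$.
\end{lemma}

\begin{proof}
Let $X=\{y\in\R^m_+:\sum_i y_i\le\bar E\}$. For $(E,y)\in[0,\bar E]\times X$, consider the problem with the prescribed needs, surplus $E$, and revenues determined by
\[
\sum_{j\le i}(r_j-z_j)=c_i+\sum_{j<i}y_j\quad\text{for each } i<m .
\]
Let $f(E,y)\in X$ be its vector of net awards. Then $f$ is continuous, and $f(E,y)=y$ implies that $y$ is realizable with total $E$. Apply Browder's theorem and project on $X$.
\end{proof}

For the rest of this subsection, fix $t=(z,c)$ and $z'$, and write $p(e)=p(t,z',e)$. For $k\in\{1,2\}$ and $v$ in the range of $p_k$, let $\tau_k(v)$ be the smallest $e$ with $p_k(e)=v$. Then $\tau_k$ is increasing, and $p_k<v$ on $[0,\tau_k(v))$. The next lemma replaces equal treatment of equals: clones are treated alike when another agent first reaches a given award.

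\begin{lemma}\label{first}
Let $v>0$ be in the range of $p_k$. Let $K$ be a connected set of vectors $(y_0,y_1,\dots,y_n)\in\R^{n+1}_+$ that contains $0$. Suppose that, for each $y\in K$ and $i\ge1$, the pair with $y_0$ in position $k$ and $y_i$ in the other position lies in $P(t,z')$. If some point of $K$ has $y_0\ge v$, or has total at least $n\tau_k(v)$, then $K$ contains the point with $y_0=v$ and $y_i=\tau_k(v)-v$ for all $i\ge1$.
\end{lemma}

\begin{proof}
Let $U=\{y\in K: y_0+y_i<\tau_k(v)\text{ for all }i\ge1\}$. This set is open in $K$ and contains $0$. Its points have $y_0<v$ and total below $n\tau_k(v)$, so $U\ne K$. By connectedness, some $y\in K\setminus U$ lies in the closure of $U$. Then $y_0+y_i\le\tau_k(v)$ for all $i\ge 1$, with equality for some $i$. That equality gives $y_0=v$. By the minimality of $\tau_k(v)$, equality then holds for every $i\ge 1$.
\end{proof}

\begin{lemma}\label{mono}
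Both $p_1$ and $p_2$ are nondecreasing in $e$.
\end{lemma}

\begin{proof}
Let $\beta(u)=\tau_1(u)-u$ and $\alpha(v)=\tau_2(v)-v$. These are the awards of one agent when the other first reaches $u$ or $v$, respectively. Both are nonnegative and vanish at $0$.

\medskip\noindent\textbf{Step 1: $\beta$ is nondecreasing.} Take a lowest-ranked agent with need $z$ and revenue $z+c$, below $n$ agents with need $z'$. Vary the top agent's revenue, and let $y(E)$ be the net awards when the surplus is $E$. The lowest-ranked agent always has type $t$, so by (\ref{pair}) he can play the role of coordinate $0$ in Lemma \ref{first}. Let $0<u<u'$ be in the range of $p_1$. By that lemma, the path $y(\R_+)$ contains $(u',\beta(u'),\dots,\beta(u'))$, necessarily at $E'=u'+n\beta(u')$. By the lemma again, $y([0,E'])$ contains $(u,\beta(u),\dots,\beta(u))$. So $u+n\beta(u)\le u'+n\beta(u')$ for every $n$, and $\beta(u)\le\beta(u')$.\footnote{This step adapts the replication argument of Young (1987).}

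\medskip\noindent\textbf{Step 2: $\alpha$ is nondecreasing.} Suppose that $v_0<v_1$ and $\alpha(v_0)>\alpha(v_1)$. Then $v_0>0$. Let $L_n$ be the list of $n$ agents of type $t$ below one agent with need $z'$. Apply Lemmas \ref{browder} and \ref{first}, with the top agent as coordinate $0$. They show that, for each $v\in[v_0,v_1]$, the vector
\[
y^n(v)=(\alpha(v),\dots,\alpha(v),v)
\]
is realizable for $L_n$. Its total is $G_n(v)=n\alpha(v)+v$.

Both $\alpha$ and $G_n$ are sums of an increasing function and a continuous one. Any such function $G$ takes on $[v_0,v_1]$ each value $\gamma$ with $G(v_0)>\gamma>G(v_1)$: having no downward jumps, it does so at $\sup\{v\in[v_0,v_1]:G(v)\ge\gamma\}$. Hence $\alpha$ takes every value in $J=[\alpha(v_1),\alpha(v_0)]$. Applying (\ref{pair}) to the first two coordinates of $y^2(v)$, we obtain
\begin{equation}\label{diag}
p(t,z,2u)=(u,u)\quad\text{for each }u\in J .
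\end{equation}

Fix $n\ge2$ with $n\alpha(v_1)+v_1<n\alpha(v_0)$. Choose $\bar E$ strictly between these two numbers so that the line $\ell=\{(u,v):nu+v=\bar E\}$ contains no nondegenerate segment of $P(t,z')$. Only countably many values of $\bar E$ are excluded, because segments on distinct parallel lines occupy disjoint nondegenerate intervals of totals $e$. As $G_n(v_1)<\bar E<G_n(v_0)$, there is $v^*\in(v_0,v_1)$ with $G_n(v^*)=\bar E$. By the choice of $\bar E$, the number $\alpha(v^*)=(\bar E-v^*)/n$ is interior to $J$. Let $y^*=y^n(v^*)$.

Let $A$ be the affine space of all problems with $n+1$ agents, needs $(z,\dots,z,z')$, surplus $\bar E$ and $r_1=z+c$. We claim that the net awards are $y^*$ throughout $A$. The set $A^*\subseteq A$ where this holds is closed, and it is nonempty because $y^*$ is realizable. Around a point of $A^*$, take a ball in $A$ on which $(y_1+y_i)/2\in J$ for $i=2,\dots,n$. Agent 1 has type $t$ on all of $A$. So (\ref{pair}) and (\ref{diag}) give $y_1=\dots=y_n$ on the ball. The pair $(y_1,y_{n+1})$ therefore ranges over a connected subset of $\ell\cap P(t,z')$, which must be a single point. Thus $A^*$ is also open in $A$, and the claim follows.

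Finally, take the connected set $K$ that Lemma \ref{browder} provides for $L_n$ and $\bar E$. Its point with total $\bar E$ comes from a problem in $A$, so it is $y^*$. As $v^*>v_0$, Lemma \ref{first} gives $y^n(v_0)\in K$. But this vector has total $G_n(v_0)>\bar E$, a contradiction.

\medskip\noindent\textbf{Step 3: Conclusion.} Let $\mu_k(e)=\max_{[0,e]}p_k$. We first check that $e-\mu_2(e)$ is nondecreasing. Let $e<e'$, $v=\mu_2(e)$ and $v'=\mu_2(e')$. The case $v=v'$ is trivial. Otherwise, for each $\tilde v\in(v,v']$,
\[
e-\tilde v<\alpha(\tilde v)\le\alpha(v')\le e'-v',
\]
and we let $\tilde v$ decrease to $v$. Likewise, $e-\mu_1(e)$ is nondecreasing.

The function $D(e)=\mu_1(e)+\mu_2(e)-e$ is continuous and nonnegative, and $D(0)=0$. If $D(e)>0$, then $p_k(e)<\mu_k(e)$ for some $k$. So $\mu_k$ is constant near $e$, and $D$ is nonincreasing near $e$. It follows that $D$ never becomes positive. Hence $p_k=\mu_k$ for $k=1,2$.
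\end{proof}

\subsection{Building the ladder}

\begin{proof}[Proof of the rest of Theorem \ref{main}]
We proceed in seven steps.

\medskip\noindent\textbf{Step 1: Compatible vectors.} Given a list of types, call $y\in\R^m_+$ \textbf{compatible} if it satisfies (\ref{pair}). By Lemma \ref{browder}, there is a compatible vector with each total. Any two compatible vectors are comparable, since otherwise some curve $P(t_i,z_j)$ would have two incomparable points, against Lemma \ref{mono}.\footnote{This argument goes back to Aumann and Maschler (1985).} So there is exactly one compatible vector with total $E$. It is nondecreasing in $E$, and hence continuous in $E$.

\medskip\noindent\textbf{Step 2: Completed curves.} Let $\bar P(t,z')$ be the set of points of $[0,\infty]^2$ that are comparable with every point of $P(t,z')$. Its finite points are exactly those of $P(t,z')$. It contains $(\infty,v)$ if and only if $v\ge\sup p_2$, and $(u,\infty)$ if and only if $u\ge\sup p_1$. The two suprema are not both finite, so any two points of $\bar P(t,z')$ are comparable. Each finite $u\ge0$ is the first coordinate of one of its points. Finally, as $p$ is continuous and comparability is preserved in the limit, the set $\{(t,z',q):q\in\bar P(t,z')\}$ is closed.

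\medskip\noindent\textbf{Step 3: The ladder.} Let $\W$ be the set of all functions $w:\R_+\to[0,\infty]$ such that
\[
(w(z),w(z'))\in\bar P((z,c),z')\quad\text{for all } z,c,z'.
\]
It contains $0$ and $\infty$. By Step 2, it is totally ordered and closed under pointwise suprema and infima. Its members are continuous. Indeed, if $z_n\to z$ and $w(z_n)\to\eta$, then closedness puts both $(w(z),\eta)$ and $(\eta,w(z))$ in $\bar P((z,0),z)$. These points are comparable only if $\eta=w(z)$. So $\W$ is a ladder.

\medskip\noindent\textbf{Step 4: Each award of a subordinate defines a scale.} For a type $t$ and a finite $u\ge0$, let
\[
\omega_{t,u}(z')=\min\{v:(u,v)\in\bar P(t,z')\}.
\]
We claim that $\omega_{t,u}\in\W$. Take a type $t_2=(z_2,c_2)$ and a need $z_3$, and put $q=(\omega_{t,u}(z_2),\omega_{t,u}(z_3))$. Let $y(E)$ be the compatible vector with total $E$ for the list $(t,t_2,(z_3,0))$. By comparability and the definition of $\omega_{t,u}$,
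\[
y_1<u\ \Rightarrow\ (y_2,y_3)\le q,\qquad y_1\ge u\ \Rightarrow\ (y_2,y_3)\ge q .
\]
Let $q'\in P(t_2,z_3)$ have total $e$. If $y_2(E)+y_3(E)=e$ for some $E$, then $q'=(y_2(E),y_3(E))$, which is comparable with $q$. Otherwise $y_2(E)+y_3(E)<e$ for all $E$, so $y_1(E)\to\infty$. Then $q\le(y_2(E),y_3(E))\le q'$ for large $E$. Hence $q\in\bar P(t_2,z_3)$, as claimed.

\medskip\noindent\textbf{Step 5: The targets.} Let $(a,b)$ be a band of $\W$, and let $t=(z,c)$. For $u\in(a(z),b(z))$, comparison with the points $(a(z),a(z'))$ and $(b(z),b(z'))$ gives $a\le\omega_{t,u}\le b$. By Step 4, $\omega_{t,u}$ is either $a$ or $b$. It is also nondecreasing in $u$. So there is $h(t)\in[a(z),b(z)]$ such that $\omega_{t,u}=a$ for $a(z)<u<h(t)$, and $\omega_{t,u}=b$ for $h(t)<u<b(z)$. (If $a(z)=b(z)$, then $h(t)$ is their common value.) Note that this threshold does not depend on the superior's need.

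By closedness, and because $a,b\in\W$, the set $\bar P(t,z')$ contains $[a(z),h(t)]\times\{a(z')\}$ and $[h(t),b(z)]\times\{b(z')\}$. A point comparable with both ends of a vertical segment is comparable with all its points. Therefore
\begin{equation}\label{stair}
\Gamma(t,z')\subseteq\bar P(t,z')\quad\text{for each } z' .
\end{equation}
Fix $z'$ with $a(z')<b(z')$. By comparability with the two corners of the staircase,
\begin{equation}\label{ident}
(\eta,a(z')),\,(\eta,b(z'))\in\bar P(t,z')\quad\Longleftrightarrow\quad\eta=h(t).
\end{equation}
So $h$ has a closed graph. As $[0,\infty]$ is compact, $h$ is continuous. If $h$ does not depend on $c$, then (\ref{stair}) shows that it belongs to $\W$, so it is $a$ or $b$. We have obtained a reduced pay structure.

\medskip\noindent\textbf{Step 6: $\phi$ is its band rule.} Take a problem, with net awards $y$ and types $t_i$ under $\phi$. By (\ref{pair}), $y$ is compatible for these types. If $\sum_i w(z_i)=E$ for some $w\in\W$, then $(w(z_i))_i$ is compatible too, and equals $y$ by Step 1. Otherwise, run (\ref{rec}) in the relevant band, holding the targets fixed at the numbers $h(t_i)$. As in the proof of Lemma \ref{adm}, the result $y'$ has total $E$, lies between $a$ and $b$, and satisfies $(y'_i,y'_j)\in\Gamma(t_i,z_j)$ for $i<j$. By (\ref{stair}) it is compatible, so $y'=y$. In both cases $y$ is admissible, and Lemma \ref{adm} applies.

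\medskip\noindent\textbf{Step 7: Uniqueness.} Let a reduced pay structure with ladder $\W'$ also yield $\phi$. By Lemma \ref{adm}, each point of $P(t,z')$ lies on one of its scales or staircases. All points on these are mutually comparable, so they all belong to $\bar P(t,z')$. In particular, $\W'\subseteq\W$.

Suppose $w\in\W\setminus\W'$. Then $w$ lies between the scales of a band $(a,b)$ of $\W'$, with target $h'$. Choose $z_1,z_2$ with $w(z_1)<b(z_1)$ and $w(z_2)>a(z_2)$, and let $t=(z,c)$ be any type. Comparing $(w(z),w(z_1))$ with $(h'(t),b(z_1))$ gives $w(z)\le h'(t)$. Comparing $(w(z),w(z_2))$ with $(h'(t),a(z_2))$ gives $w(z)\ge h'(t)$. So $h'=w$, which is impossible in a reduced structure. Hence $\W'=\W$, and the targets agree by (\ref{ident}).
\end{proof}

\subsection{Back to geometric rules}

A mild requirement on two-agent problems removes all intermediate scales. It says that a subordinate who brings no surplus receives none. Formally,

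\bigskip\noindent\textbf{Null Subordinate}: If $M=\{1,2\}$ and $r_1=z_1$, then $\phi_1(M,r,z)=z_1$.

\bigskip
We also consider the linearity axiom of Arribillaga et al. (2026), imposed only on their benchmark domain.

\bigskip\noindent\textbf{Bilateral Linearity}: On the two-agent problems in $\mathcal{Z}$, $\phi$ is additive and positively homogeneous in $(r,z)$.

\begin{theorem}\label{geo}
Let $\phi$ be a rule on $\mathcal{D}$ satisfying needs lower bound, continuity and consistency.
\begin{enumerate}
\item[(i)] It satisfies null subordinate if and only if it is given by (\ref{single}) for a continuous $h:\R_+\times\R\to[0,\infty]$ with $h(\cdot,0)=0$.
\item[(ii)] It satisfies bilateral linearity if and only if its restriction to $\mathcal{Z}$ is a need-adjusted geometric rule, equal division of the surplus, or the rule giving the whole surplus to the lowest-ranked agent. All these cases occur.
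\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Let $w$ be a scale of $\phi$ with $w(z)<\infty$. Consider two agents with need $z$, with $r_1=z$ and $E=2w(z)$. Both get the net award $w(z)$, so \textit{null subordinate} gives $w(z)=0$. By continuity, $w$ is identically $0$ or identically $\infty$. So (\ref{single}) holds, and the axiom amounts to $h(\cdot,0)=0$. The converse is immediate.
\end{proof}

\begin{proof}[Proof of (ii)]
The listed rules are linear on $\mathcal{Z}$, and they arise from Example 1 (the last one with $h=\infty$). Conversely, write $s=r-z$. On two-agent problems in $\mathcal{Z}$, the net award $y_1$ is linear in $(s,z)$ and lies between $0$ and $s_1+s_2$. Hence $y_1=\lambda s_1+\kappa s_2$ for some $\lambda,\kappa\in[0,1]$.

If $\kappa=0$, part (i) applies, and $h(z,c)=\lambda c$ for $c\ge0$. On $\mathcal{Z}$, induction on $i$ gives $0\le c_i\le E_i$ and $y_i=\lambda c_i$ for $i<m$. This is the geometric rule.

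If $\kappa=1$, then $y_2=0$ whenever $s_1=0$, and the argument of (i) again yields (\ref{single}). Letting $s_2\to\infty$ gives $h(z,c)=\infty$ for $c\ge0$. So agent 1 gets the whole surplus on $\mathcal{Z}$.

If $0<\kappa<1$, no curve $P((z,0),z)$ contains a horizontal or vertical segment. By (\ref{stair}), there are no bands. So net awards depend on revenues only through $E$, and agents with equal needs get equal awards. Thus $\lambda=\kappa=\frac12$, every curve $P(t,z')$ is the diagonal, and (\ref{pair}) gives equal division.
\end{proof}

Neither part assumes highest rank independence or highest rank splitting neutrality, the two axioms about the top of the hierarchy on which the earlier characterizations rely.

\section{Further insights}

\subsection{When agents hold claims}

A \textit{claims problem} $(M,d,E)$ consists of claims $d\in\R^M_+$ and an endowment $0\le E\le\sum_i d_i$. A \textit{claims rule} $\psi$ selects a vector between $0$ and $d$ with total $E$. It is consistent if the awards of the remaining agents do not change when one agent leaves and his award is deducted from $E$. Young (1987) showed that the continuous, consistent and symmetric rules are those with a continuous parametric representation. We can now describe what happens when claimants are ranked.

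\begin{theorem}\label{claims}
A claims rule is continuous in $(d,E)$, consistent, and invariant under order-preserving renamings if and only if it has the following form. There is a ladder containing the identity function, each of whose bands is labeled ascending or descending. If $\sum_i w(d_i)=E$ for some scale $w$, agent $i$ gets $w(d_i)$. Otherwise, in the band with $\sum_i a(d_i)<E<\sum_i b(d_i)$, each agent first gets $a(d_i)$, and the agents are then raised to $b(d_i)$ one at a time, in the order of rank given by the label, until $E$ runs out.
\end{theorem}

\begin{proof}
Given $\psi$ with these properties, define a rule on $\mathcal{D}$ by the net awards $y=\psi(M,z,E)$ if $E\le\sum_j z_j$, and $y_i=z_i+(E-\sum_j z_j)/m$ otherwise. It satisfies the three axioms. The identity belongs to the ladder of Step 3 above. The curves $P((z,c),z')$ do not depend on $c$, so by (\ref{ident}) neither do the targets. As the structure is reduced, each target is $b$ or $a$. In (\ref{rec}), these give the ascending and the descending order, respectively.

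Conversely, the awards in the statement are the net awards of the band rule with those targets, and they depend only on $(d,E)$. They are comparable with $d$, because the identity is a scale, and hence they are at most $d$. Theorem \ref{main} gives continuity and consistency.
\end{proof}

Symmetry holds exactly when there are no bands below the identity, which is Young's case. By Step 1 above, all the rules in Theorem \ref{claims} are monotone in the endowment.

\subsection{When the hierarchy branches}

Now let a hierarchy be any finite rooted tree, with revenues and needs as before. Anonymity means invariance under isomorphisms of rooted trees. Continuity is required on each tree. Consistency applies to the departure of any agent other than the root, whose immediate superior is his heir and takes over his subordinates. It also applies to the departure of a root with exactly one immediate subordinate, who is then the heir. On linear hierarchies, these are the earlier definitions.

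\begin{theorem}\label{trees}
A rule on the domain of all tree problems satisfies needs lower bound, continuity and consistency if and only if it has the following form. There is a ladder with no band, or with a single band of the form $(a,\infty)$. If $\sum_i w(z_i)=E$ for some scale $w$, then $y_i=w(z_i)$ for each $i$. Otherwise, each agent $i$ other than the root gets the net award $a(z_i)$, and the root gets the rest. In particular, awards depend on revenues only through their sum.
\end{theorem}

\begin{proof}
Such a rule coincides with the band rule of that ladder (with target $a$ if there is a band), applied to any ordering that puts the root last. This gives the axioms, except for the departure of the root. In that case the remaining agents are on a common scale, so their awards do not change.

Conversely, let $\phi$ satisfy the axioms. On linear hierarchies it is a band rule, and we use the objects built for it in Section 3. Define $c_i$ as the sum of $r_j-z_j$ over the subtree of $i$, minus the net awards of the other members of that subtree. Departures again preserve the types of all agents other than the root. Lemma \ref{browder} holds with the same proof, since these types, the net awards and the surplus determine all revenues continuously once the root's need is fixed.

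Call a root with two subordinates, both of them leaves, a \textit{fork}. We claim that in a fork whose leaves have types $t,t'$ and whose root has need $z_0$, the net awards are compatible for the list $(t,t',(z_0,0))$. Consider a root $\rho$ with need $z_0$ and immediate subordinates $j$ and $k$, and a fourth agent $i$ below $j$. Prescribe type $t$ for $i$ and type $t'$ for both $j$ and $k$, and let $y$ be realizable. If $i$ leaves, $j$ and $k$ become identical leaves, so $y_j=y_k$. If $k$ leaves, we get a line, so $(y_i,y_j,y_\rho)$ is compatible. If $j$ leaves, we get the fork, whose net awards $(y_i,y_k,y_\rho)$ are the same vector. Its total is at least half that of $y$. So, by Lemma \ref{browder}, every total occurs, which proves the claim.

Take $t=t'=(z,c)$. By anonymity in the fork, every compatible vector for $(t,t,(z_0,0))$ has equal first and second coordinates. Let $(a,b)$ be a band with $a(z)<b(z)$, and let $\varepsilon>0$ be small. If $h(t)>a(z)$, then by (\ref{stair}) the vector $(a(z)+\varepsilon,a(z),a(z))$ is compatible for $z_0=z$, a contradiction. So $h=a$. If $b(z_0)<\infty$ for some $z_0$, then $(a(z),a(z)+\varepsilon,b(z_0))$ is compatible, again a contradiction. So $b=\infty$, and there is at most one band.

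Finally, list the agents of any tree so that each comes before his superiors. Keeping the root and at most two other agents, and letting the rest leave, produces a line or a fork. So the net awards are compatible for the list. By Steps 1 and 6 above, they are as stated.
\end{proof}

Thus, when deficits are possible, needs lower bound, continuity and consistency allow rewards for individual revenue along a single chain of command, but not across all trees.

\subsection{When an axiom is dropped or weakened}

The axioms in Theorem \ref{main} are independent. The rule $\phi(M,r,z)=r$ violates only needs lower bound. Formula (\ref{single}), with $h=1$ for $c>0$ and $h=0$ otherwise, violates only continuity. Giving half of the surplus to the top agent and dividing the other half equally violates only consistency: the net awards $(1,1,4)$ become $(\frac12,\frac32)$ when the top agent leaves.

The serial rule, which splits each agent's surplus equally between him and those above him, is not the restriction of a band rule. With null needs and $r=(6,0,6)$, it selects $(2,2,8)$. If agent 2 leaves, the revenues become $(6,4)$, and it selects $(3,7)$.

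Lastly, it matters that agents of every rank can leave. The closing question of Arribillaga et al. (2026) concerns the rules on $\mathcal{Z}$ that satisfy lowest rank consistency, needs lower bound, bilateral linearity and independence of the top agent's data. Theorem \ref{main} does not describe that class, which contains arbitrary functions. To see this, pick for each $m\ge3$ any function of $(r_i,z_i)_{i<m}$ with values in $[z_1,r_1]$. Pay it to agent 1, pass the rest of his revenue up, and repeat until two agents remain, who use a fixed geometric rule. All four properties hold. Consistency at every rank is what ties these choices together, and it reduces them to one ladder and its targets.

\section*{References}
\begin{description}\small
\item Algaba, E., Moreno-Ternero, J.D., R\'emila, E., Solal, P. (2026). Intergenerational geometric transfers of income. arXiv:2603.09280.
\item Arribillaga, R.P., Moreno-Ternero, J.D., Neme, P. (2026). Sharing the proceeds from a hierarchical venture when agents have needs. arXiv:2604.18108.
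\item Aumann, R.J., Maschler, M. (1985). Game theoretic analysis of a bankruptcy problem from the Talmud. \textit{Journal of Economic Theory} 36, 195--213.
\item Browder, F.E. (1960). On continuity of fixed points under deformations of continuous mappings. \textit{Summa Brasiliensis Mathematicae} 4, 183--191.
\item Dietzenbacher, B.J., Kondratev, A.Y. (2023). Fair and consistent prize allocation in competitions. \textit{Management Science} 69, 3319--3339.
\item Hougaard, J.L., Moreno-Ternero, J.D., Tvede, M., {\O}sterdal, L.P. (2017). Sharing the proceeds from a hierarchical venture. \textit{Games and Economic Behavior} 102, 98--110.
\item Kaminski, M.M. (2006). Parametric rationing methods. \textit{Games and Economic Behavior} 54, 115--133.
\item Lev\'{\i}nsk\'{y}, R., Zelen\'{y}, M. (2020). Asymmetric parametric division rules revisited. \textit{Economics Bulletin} 40, 109--116.
\item Mart\'{\i}nez, R., Moreno-Ternero, J.D. (2026a). The geometric adjudication of water rights in international rivers. arXiv:2601.04150.
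\item Mart\'{\i}nez, R., Moreno-Ternero, J.D. (2026b). On the fair abatement of riparian pollution. arXiv:2603.04345.
\item Moulin, H. (2000). Priority rules and other asymmetric rationing methods. \textit{Econometrica} 68, 643--684.
\item Schlegel, C. (2026). Bi-compositional division rules. arXiv:2609.01489.
\item Stovall, J.E. (2014). Asymmetric parametric division rules. \textit{Games and Economic Behavior} 84, 87--110.
\item Young, H.P. (1987). On dividing an amount according to individual claims or liabilities. \textit{Mathematics of Operations Research} 12, 398--414.
\end{description}

\end{document}
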